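# APPROXIMATE COMPLETENESS OF ESTIMATION AND CONTROL IN DISCOUNTED MARKOV CONTROL PROCESSES

Claude

*Autonomous unpublished manuscript*

We study discounted Markov control processes on Borel spaces, with known dynamics and observed i.i.d. disturbances of unknown density. A plug-in procedure estimates the density and applies a stationary policy that is optimal for the estimate and a truncated cost. We determine how much is lost by using only such procedures. Assume the usual compactness and continuity conditions, and a bound $\sigma^p$ on the $p$th moment of the cost under all policies, $1<p\le2$. Then every procedure based on $n$ observations is matched, in expected cost from a given initial state, by a randomized plug-in procedure based on $n+m$ observations, up to
$$18\,\sigma H\min\{1,H^2\kappa/m\}^{1-1/p}.$$
Here $H$ is the effective horizon and $\kappa$ bounds the relative entropy of the density with respect to a reference. No smoothness is required. For $m\ge n$, $H\ge2$ and $\kappa\ge1/m$, this term is optimal in the worst case, up to an absolute constant. For $p=2$ and any class of densities of bounded relative entropy, it follows that plug-in procedures are asymptotically minimax, with the exact constant, whenever the minimax regret varies regularly and decays more slowly than $n^{-1/2}$.

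*Keywords:* Markov control processes, density estimation, discounted cost criterion, certainty equivalence, complete classes

*AMS Subject Classification:* 93E10, 90C40, 62C07

## 1. INTRODUCTION

Consider a controlled system
$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$
in which $F$ is known and the observed disturbances $\xi_t\in\mathbb R^k$ are i.i.d. with an unknown density $\rho$. The classical approach is to estimate $\rho$, solve the optimality equation for the estimate, and apply a minimizer. This is the principle of estimation and control [10, 12], also called certainty equivalence or the plug-in method.

For unbounded discounted costs, Minjárez-Sosa [11] combined value iteration for truncated costs with an estimator having a polynomial $L_1$ rate. He proved that the resulting values converge, and that the minimizers accumulate at an optimal policy. There, as in [6], the analysis rests on the distance between the estimator and $\rho$.

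Such results do not say whether the principle is itself a good use of the data. The controller could instead search directly over policies, hedge against many densities, or follow a Bayesian policy that goes on learning. Some of these methods work where densities cannot be estimated at any useful rate, and where minimizing the empirical cost fails [14].

If the cost involves a single disturbance, it is linear in $\rho$. Every Bayes rule is then a plug-in rule for the posterior mean density, and Wald's theory of complete classes [20] suggests that nothing is lost if the estimator is well chosen. With several stages this argument breaks down, because a mixture of i.i.d. laws is not i.i.d.

Our objective is to settle the question for general Borel models. Under compactness and continuity conditions, a moment bound on the cost, and a relative entropy bound on $\rho$, we obtain the following.

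- Every procedure is matched, in expected cost from a given initial state, by a plug-in procedure that uses $m$ more observations. The error term involves neither the state and action spaces nor the smoothness of $\rho$ (Theorem 4.2). On average over time no extra observations are needed, and one sequence of estimators serves countably many models and competitors (Theorem 4.1).
- For each fixed model and class of densities, plug-in procedures attain the minimax regret with the exact constant, provided that this regret varies regularly and dominates the error term (Corollary 4.3).
- The error term is real. In some models a fixed policy is as nearly optimal as we please, while every plug-in procedure loses the stated amount up to an absolute constant (Theorem 4.4, which gives the range of parameters).

Our estimator is randomized and depends on the models and competitors. We make no claim about its computational cost.

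Optimality of the plug-in method is known for particular families, among them finite models [1], linear systems with smooth criteria [19], and finitely valued disturbances [21]. The closest earlier ideas come from model-based reinforcement learning. Ross and Bagnell [13] refit a model by online learning against its own optimal policy and an exploration distribution. They bound the excess cost over a comparison policy by a prediction error. Vemula et al. [17] replace that error by a discrepancy of value functions, and Dann, Mansour and Mohri [3] study a game between the model and a policy. The guarantees of [13, 17] are reductions for bounded costs, and they depend on a model class, an exploration distribution and an online learner.

We borrow from those works the idea of refitting a model against its own optimal policy. We also use multiplicative updates with second-order bounds [2], the potential argument behind the regularity theorems of [15] (see [4] for applications to product laws), and the view of tests as bets [18]. Our main tool is Lemma 5.1, which turns a bet on a whole trajectory into an improvement of the one-step density. To our knowledge, the sharp completeness bound, its minimax consequence and the lower bound for all estimators are new.

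Sections 2 and 3 describe the model and the assumptions. Section 4 defines the estimator and states the results, which are proved in Section 5. Section 6 applies them to a storage system with many products.

## 2. MARKOV CONTROL MODELS

**Notation.** Measurability is always in the Borel sense, and a density is a probability density on $\mathbb R^k$. We write $\mu[u]$ for the integral of $u$ with respect to $\mu$. The relative entropy of two densities is $D(\rho\|\lambda):=\int\rho\log(\rho/\lambda)\,ds$.

**Control model.** We work with
$$\mathcal M=(X,A,\{A(x):x\in X\},\mathbb R^k,F,\rho,c).$$
The state space $X$ and the action space $A$ are Borel spaces. The sets $A(x)$ of admissible actions are nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is a Borel set. The map $F$ in (1) and the cost $c:\mathbb K\to[0,\infty)$ are measurable and known.

**Control policies.** A policy $\pi$ selects $a_t\in A(x_t)$ as a measurable function of $(x_0,a_0,\xi_0,\dots,\xi_{t-1},x_t)$. It is stationary if $a_t=f(x_t)$ for a fixed $f$, and we then denote it by $f$. Once $\pi$ and $x_0=x$ are fixed, the cost at stage $i$ is a measurable function $c_i^\pi(s_0,\dots,s_{i-1})$ of the first $i$ disturbances.

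**Procedures.** The controller has a sample from $\rho$, and auxiliary random variables independent of it. An *estimator* based on $n$ observations is a density that depends on $n$ sample points and the auxiliary variables. A *procedure* based on $n$ observations is a policy that depends on the same data. In both cases the dependence is jointly measurable.

The policy produced by a procedure is evaluated on new disturbances. Since it may use its whole history, it may continue to learn while it runs. The symbol $E$ denotes expectation over the sample and the auxiliary variables.

## 3. DISCOUNTED OPTIMALITY CRITERION

Fix $\alpha\in(0,1)$ and put $H:=1/(1-\alpha)$. For a density $q$ let
$$V_q(\pi,x):=\sum_{i=0}^\infty\alpha^i\,q^{\otimes i}[c_i^\pi].$$
Let $V_q^M(\pi,x)$ be the same quantity for the truncated cost $c\wedge M$. For the true density we write $V:=V_\rho$ and $V^*(x):=\inf_\pi V(\pi,x)$.

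**Assumption 3.1.** (a) For each $x$, the set $A(x)$ is compact and $c(x,\cdot)$ is continuous on it.

(b) For each $x$, each density $q$ and each bounded measurable $v$, the map $a\mapsto\int v(F(x,a,s))q(s)\,ds$ is continuous on $A(x)$.

**Assumption 3.2.** For the initial state $x$ and constants $p\in(1,2]$ and $\sigma>0$,
$$(1-\alpha)\sup_\pi\sum_{i=0}^\infty\alpha^i\rho^{\otimes i}\big[(c_i^\pi)^p\big]\le\sigma^p .$$

Assumption 3.2 concerns only the true density. It holds with $p=2$ if $c\le\sigma$. It also holds if the drift condition of [11] is satisfied by $c^p$. Indeed, suppose that $c^p\le\bar cW$ and $\int W(F(x,a,s))\rho(s)\,ds\le\beta W(x)$ on $\mathbb K$, with $\alpha\beta<1$. Then we may take $\sigma^p=(1-\alpha)\bar cW(x)/(1-\alpha\beta)$.

The effect of large costs will be measured by
$$\Lambda(M):=\sup_\pi\sum_{i=0}^\infty\alpha^i\rho^{\otimes i}\big[\min\{c_i^\pi,(c_i^\pi)^2/M\}\big].$$
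Under Assumption 3.2, the bound $\min\{c,c^2/M\}\le c^pM^{1-p}$ and Jensen's inequality give
$$\Lambda(M)\le H\sigma^pM^{1-p},\qquad \sup_\pi V(\pi,x)\le H\sigma .\tag{2}$$

**Proposition 3.3.** Suppose that Assumption 3.1 holds, and let $M>0$. Let $q_z(s)$ be a jointly measurable family of densities, with $z$ in a Borel space. Then there is a jointly measurable family of stationary policies $f_z$ such that
$$V^M_{q_z}(f_z,x)=\inf_\pi V^M_{q_z}(\pi,x)\quad\text{for all }z,x.\tag{3}$$

To see this, consider the model with state $(z,x)$ in which $z$ never changes. It has compact action sets, a bounded cost continuous in $a$, and a transition law strongly continuous in $a$. Its optimality equation therefore has a bounded measurable solution and a measurable minimizer [9, Theorem 8.3.6]. Iterating the equation gives (3).

**Definition 3.4.** A *plug-in procedure* is a procedure $\hat f$ whose policy is stationary and satisfies (3), for some estimator $q_z$ and some level $M$. Here $z$ stands for the data.

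## 4. APPROXIMATION AND ESTIMATION

**Tasks.** Let $\mathcal F_0$ be generated by some initial data with values in a Borel space, for instance an earlier sample. Let $\xi_0,\xi_1,\dots$ be further observations, independent of $\mathcal F_0$. Let $\lambda$ be a reference density, which may depend on the initial data. Put
$$b:=\sqrt\alpha,\qquad h:=1/(1-b)\le2H .$$
Independently of everything else, *mark* each time $t\ge0$ with probability $1-b$. Denote the marked times by $T_1<T_2<\cdots$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and by the observations and marks at times before $t$.

A *task* consists of a model satisfying Assumption 3.1, an initial state $x$, a level $M>0$, and competing procedures $\pi^0,\pi^1,\dots$, where $\pi^t$ is based on $\mathcal F_t$. We are given a finite or countable list of tasks $j$, with weights $\nu_j>0$ summing to one. All tasks share $\alpha$ and $\rho$. We omit the index $j$ when a task is fixed.

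**Words.** Let $\mathbb W$ be the set of finite sequences, or words, $w=(s_0,\dots,s_{|w|-1})$ of points of $\mathbb R^k$, including the empty word $\emptyset$. For a density $q$, define a probability on $\mathbb W$ by
$$\mathbb P_q:=\sum_{i\ge0}(1-b)b^i\,q^{\otimes i}.$$
For a policy $\pi$ in a given task let
$$\phi^\pi(w):=\sum_{i=0}^{|w|}b^i\,\big(c_i^\pi(s_0,\dots,s_{i-1})\wedge M\big).$$
Since $\mathbb P_q(|w|\ge i)=b^i$ and $b^2=\alpha$, we have
$$0\le\phi^\pi\le hM,\qquad \mathbb P_q[\phi^\pi]=V_q^M(\pi,x).\tag{4}$$

A *bet against* $q$ is a measurable function $Z:\mathbb W\to[1/3,3]$ with $\mathbb P_q[Z]=1$. Writing $ww'$ for concatenation, set
$$\bar Z(w):=\int Z(ww')\,\mathbb P_q(dw'),\qquad \tilde Z(w):=\int\bar Z(ws)\,q(s)\,ds .$$
For each word $w$, the bet defines a new density
$$U(q,Z,w)(s):=q(s)\,\frac{\bar Z(ws)}{\tilde Z(w)} .\tag{5}$$

**The estimator.** We define densities $\rho_t$, based on $\mathcal F_t$, by recursion. Given $\rho_t$, each task $j$ has a plug-in policy $\hat f_t$ for $(\rho_t,M)$. It also has a *test* $g_t^j$ and a bet $Z_t^j$ against $\rho_t$:
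$$g_t^j:=\frac{\phi^{\hat f_t}-\phi^{\pi^t}}{2hM}\in\Big[-\frac12,\frac12\Big],\qquad Z_t^j:=\frac{1+g_t^j}{1+\mathbb P_{\rho_t}[g_t^j]} .\tag{6}$$
Put $\rho_t:=\lambda$ for $t\le T_1$, and $\nu_j^1:=\nu_j$. For $i\ge1$ let $w_i:=(\xi_{T_i+1},\dots,\xi_{T_{i+1}-1})$ and define
$$Y_i:=\sum_j\nu_j^iZ^j_{T_i},\qquad \nu_j^{i+1}:=\nu_j^i\,\frac{Z^j_{T_i}(w_i)}{Y_i(w_i)},\tag{7}$$
$$\rho_t:=U\big(\rho_{T_i},Y_i,(\xi_{T_i+1},\dots,\xi_{t-1})\big),\qquad T_i<t\le T_{i+1}.\tag{8}$$
The weights $\nu^i_j$ sum to one, so $Y_i$ is a bet against $\rho_{T_i}$. The density $\rho_t$ does not depend on whether $t$ is marked. Joint measurability follows by induction from Proposition 3.3 and Fubini's theorem.

Informally, (8) moves mass toward the disturbances that hurt the current plug-in policy more than they hurt its competitor.

**Theorem 4.1.** Let $\rho$ be any density with $E\,D(\rho\|\lambda)\le\kappa$, and let $j$ be any task with $\Lambda(M)<\infty$. Then, for all $N\ge1$:

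a) The plug-in policies satisfy
$$\frac1N\sum_{t=0}^{N-1}E\big[V(\hat f_t,x)-V(\pi^t,x)\big]\le\frac{16H^2M}{N}\Big(H\kappa+\log\frac1{\nu_j}\Big)+2\Lambda(M).\tag{9}$$

b) Suppose that each task enters (7) with three tests of weight $\nu_j/3$, namely $g_t^j$ and $\pm\phi^{\hat f_t}/(2hM)$. Then (9) holds with $\nu_j/3$ in place of $\nu_j$. The same right-hand side bounds the average bias of the computed value,
$$\Big|\frac1N\sum_{t=0}^{N-1}E\big[V(\hat f_t,x)-V^M_{\rho_t}(\hat f_t,x)\big]\Big| .$$

**Theorem 4.2.** Suppose that Assumption 3.1 holds. Fix $x$, $p\in(1,2]$, $\sigma,\kappa>0$ and integers $n\ge0$, $m\ge1$. Let $\pi_1,\dots,\pi_J$ be procedures and $\lambda$ an estimator, all based on $n$ observations. Then there is a plug-in procedure $\hat f$, based on $n+m$ observations, such that
$$E\,V(\hat f,x)\le\min_{j\le J}E\,V(\pi_j,x)+18\,\sigma H\min\Big\{1,\frac{H^2\kappa+H\log J}{m}\Big\}^{1-1/p}\tag{10}$$
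for every density $\rho$ that satisfies Assumption 3.2 and $E\,D(\rho\|\lambda)\le\kappa$.

For a class $\mathcal P$ of densities, define the minimax regret and the minimax entropy risk by
$$R_n:=\inf_\pi\sup_{\rho\in\mathcal P}E\big[V(\pi,x)-V^*(x)\big],\qquad \kappa_n:=\inf_\lambda\sup_{\rho\in\mathcal P}E\,D(\rho\|\lambda).$$
The infima are over all procedures and estimators based on $n$ observations. Let $R_n^{\rm pl}$ be defined like $R_n$, with the infimum restricted to plug-in procedures.

**Corollary 4.3.** Suppose that Assumption 3.1 holds, and that Assumption 3.2 holds with the same $p,\sigma$ for all $\rho\in\mathcal P$. Then
$$R_{n+m}\le R^{\rm pl}_{n+m}\le R_n+18\,\sigma H\,(H^2\kappa_n/m)^{1-1/p}.\tag{11}$$
If moreover $R_n$ is regularly varying and $(\kappa_n/n)^{1-1/p}=o(R_n)$, then $R_n^{\rm pl}/R_n\to1$.

**Theorem 4.4.** Let $\alpha\in[1/2,1)$, $p\in(1,2]$, $N\ge1$, $\kappa\ge1/N$ and $\zeta>0$. There exist a model with $k=1$ and finitely many actions, an initial state $x$, a stationary policy $f_0$ and a finite class $\mathcal P$ of densities such that:

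a) Every $\rho\in\mathcal P$ satisfies Assumption 3.2 with $\sigma=1$. Also $D(\rho\|\lambda)\le\kappa$, where $\lambda$ is uniform on $[0,1]$.

b) $V(f_0,x)\le V^*(x)+\zeta$ for every $\rho\in\mathcal P$.

c) Every plug-in procedure $\hat f$ based on $N$ observations, whatever its estimator and level, satisfies
$$\max_{\rho\in\mathcal P}\big[E\,V(\hat f,x)-V(f_0,x)\big]\ge10^{-6}\,H\min\{1,H^2\kappa/N\}^{1-1/p}.$$

If $p=2$, the cost can be chosen with values in $\{0,1\}$.

**Remark 4.5.** (a) Take $N=n+m$ in Theorem 4.4 and multiply the cost by $\sigma$. This shows that (10), with $J=1$, is optimal up to an absolute constant when $m\ge n$, $H\ge2$ and $\kappa\ge1/m$. We do not claim optimality when $m$ is much smaller than $n$. Taking $\kappa\ge N$ shows that some restriction such as the entropy bound is needed for any uniform result.

(b) Let $p=2$. If $\kappa_0<\infty$, the last hypothesis of Corollary 4.3 holds as soon as $\sqrt n\,R_n\to\infty$. If $\kappa_n=O(n^{-2\gamma})$, then Pinsker's inequality gives the $L_1$ rate $n^{-\gamma}$ assumed in [11]. The error term in (11), with $m=n$, is then only $O(n^{-1/2-\gamma})$.

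(c) The list of tasks may contain countably many models, initial states and competitors, each repeated with the levels $M=2^l$, $l\ge1$, and weights proportional to $l^{-2}$. Suppose that $\kappa<\infty$. For every listed problem satisfying Assumption 3.2 with $p=2$, the bound (9) at a level $M\asymp\sqrt{N/\log\log N}$ is $O(\sqrt{\log\log N/N})$. A single sequence $\{\rho_t\}$ achieves this without knowledge of $\kappa$, $\sigma$ or $N$.

## 5. PROOFS

### 5.1. Two lemmas

**Lemma 5.1.** Let $Z$ be a bet against $q$. For every density $\rho$,
$$\iint\log\frac{\bar Z(ws)}{\tilde Z(w)}\,\rho(s)\,ds\,\mathbb P_\rho(dw)\ \ge\ \frac{1-b}{b}\,\mathbb P_\rho[\log Z].$$

*Proof.* All the logarithms are bounded. Splitting off the first letter of $w'$ in the definition of $\bar Z$ gives $\bar Z=(1-b)Z+b\tilde Z$. By concavity,
$$\mathbb P_\rho[\log\bar Z]\ge(1-b)\,\mathbb P_\rho[\log Z]+b\,\mathbb P_\rho[\log\tilde Z].$$
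Now split off the last letter of a word with law $\mathbb P_\rho$. Since $\bar Z(\emptyset)=\mathbb P_q[Z]=1$, we get
$$\mathbb P_\rho[\log\bar Z]=b\iint\log\bar Z(ws)\,\rho(s)\,ds\,\mathbb P_\rho(dw).$$
Combine the two relations and divide by $b$. $\square$

The next lemma does not use the particular form of the tests.

**Lemma 5.2.** Let $g^j_t:\mathbb W\to[-1/2,1/2]$ be any tests based on $\mathcal F_t$. Define $Z_t^j$ by the second formula in (6), and $\rho_t$ by (7)–(8). If $E\,D(\rho\|\lambda)\le\kappa$, then for all $j$ and $N$,
$$\sum_{t=0}^{N-1}E\Big[\mathbb P_\rho[g_t^j]-\mathbb P_{\rho_t}[g_t^j]-\mathbb P_\rho[(g_t^j)^2]\Big]\le h\Big(h\kappa+\log\frac1{\nu_j}\Big).\tag{12}$$

*Proof.* Let $I\le N$ be the number of marked times smaller than $N$. The event $\{i\le I\}$, the density $\rho_{T_i}$ and the bets $Y_i$, $Z^j_{T_i}$ are determined by $\mathcal F_{T_i+1}$. Given that $\sigma$-algebra, $w_i$ has law $\mathbb P_\rho$.

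By (5) and (8), the following sum telescopes almost surely:
$$\sum_{i=1}^I\int\log\frac{\bar Y_i(w_is)}{\tilde Y_i(w_i)}\,\rho(s)\,ds=D(\rho\|\lambda)-D(\rho\|\rho_{T_{I+1}})\le D(\rho\|\lambda).$$
Take expectations and apply Lemma 5.1 conditionally to each term. This yields
$$E\sum_{i=1}^I\log Y_i(w_i)=E\sum_{i=1}^I\mathbb P_\rho[\log Y_i]\le\frac b{1-b}\,\kappa\le h\kappa .$$
Since $\nu_j^{I+1}\le1$, relation (7) gives
$$\sum_{i=1}^I\log Z^j_{T_i}(w_i)\le\sum_{i=1}^I\log Y_i(w_i)+\log\frac1{\nu_j}.$$
The mark at time $t$ is independent of $\mathcal F_t$ and has probability $1/h$. Hence
$$\frac1h\sum_{t=0}^{N-1}E\,\mathbb P_\rho[\log Z_t^j]=E\sum_{i=1}^I\log Z^j_{T_i}(w_i)\le h\kappa+\log\frac1{\nu_j}.$$
Finally, $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$. Thus $\log Z_t^j\ge g_t^j-(g_t^j)^2-\mathbb P_{\rho_t}[g_t^j]$, and (12) follows. $\square$

The quadratic term in (12) is computed under the true density. For this reason no moment or drift condition has to be imposed on the estimators.

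### 5.2. Proof of Theorem 4.1

Put $\eta:=1/(2hM)$. All the costs below are finite, because $V(\pi,x)\le HM+\Lambda(M)$. By the Cauchy–Schwarz inequality,
$$(\phi^\pi(w))^2\le h\sum_{i\le|w|}b^i(c_i^\pi\wedge M)^2 .$$
Also, $(c-M)^++(c\wedge M)^2/(2M)\le\min\{c,c^2/M\}$ for $c\ge0$. Therefore, for every policy $\pi$,
$$\big(V(\pi,x)-V^M_\rho(\pi,x)\big)+\eta\,\mathbb P_\rho[(\phi^\pi)^2]\le\Lambda(M),\tag{13}$$
and both terms on the left are nonnegative.

a) Let $g=\eta(\phi^{\hat f_t}-\phi^{\pi^t})$. By (3) and (4), $\mathbb P_{\rho_t}[g]\le0$. The functions $\phi$ are nonnegative, so $g^2\le\eta^2\big((\phi^{\hat f_t})^2+(\phi^{\pi^t})^2\big)$. From (4) and (13),
$$\mathbb P_\rho[g]-\mathbb P_{\rho_t}[g]-\mathbb P_\rho[g^2]\ge\eta\big(V(\hat f_t,x)-V(\pi^t,x)-2\Lambda(M)\big).$$
Insert this in (12) and divide by $\eta N$. Since $h\le2H$, we obtain (9).

b) The argument of a) applies unchanged with weight $\nu_j/3$. For $g=\pm\eta\phi^{\hat f_t}$, relations (4) and (13) give
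$$\mathbb P_\rho[g]-\mathbb P_{\rho_t}[g]-\mathbb P_\rho[g^2]\ge\eta\Big(\pm\big(V(\hat f_t,x)-V^M_{\rho_t}(\hat f_t,x)\big)-\Lambda(M)\Big).$$
Apply (12) once for each sign. $\square$

### 5.3. Proofs of Theorem 4.2 and Corollary 4.3

Put $r:=(H^2\kappa+H\log J)/m$. If $r\ge1$, every plug-in procedure satisfies (10), by (2). So let $r<1$.

Take as initial data the first $n$ observations, together with the auxiliary variables of $\pi_1,\dots,\pi_J$ and $\lambda$. Use $J$ tasks of weight $1/J$, all with the given model, the state $x$ and the level $M:=\sigma r^{-1/p}$. In task $j$ let $\pi^t=\pi_j$ for all $t$. We use the same plug-in policies $\hat f_t$ in all tasks.

Draw $t^*$ uniformly from $\{0,\dots,m-1\}$, independently of the rest, and set $\hat f:=\hat f_{t^*}$. This is a plug-in procedure with estimator $\rho_{t^*}$. By (9) and (2), for each $j$,
$$E\,V(\hat f,x)-E\,V(\pi_j,x)\le16HMr+2H\sigma^pM^{1-p}=18\,\sigma Hr^{1-1/p}.$$
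This proves Theorem 4.2.

The first inequality in (11) is immediate. The second follows from (10) with $J=1$, on letting $\pi_1$ and $\lambda$ approach the infima that define $R_n$ and $\kappa_n$.

For the last assertion, let $-\gamma$ be the index of regular variation of $R_n$. Fix $\varepsilon\in(0,1)$, and put $n'=\lfloor(1-\varepsilon)n\rfloor$ and $m=n-n'\ge\varepsilon n'$. Then (11) gives
$$R^{\rm pl}_n\le(1+o(1))R_{n'}=\big((1-\varepsilon)^{-\gamma}+o(1)\big)R_n .$$
Let $\varepsilon\downarrow0$. $\square$

### 5.4. Proof of Theorem 4.4

We build a model in which the controller may either abstain or wager that the disturbances follow a particular law. A controller who believes in a single density always finds some wager attractive.

The wagers are kernel discrepancy statistics in the sense of [7]. To keep them bounded, we use a complex Riesz product as the kernel. Let $\Sigma:=\{-1,1\}^d$, and for $\theta\in\Sigma$ define a probability on $\Sigma$ by
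$$Q_\theta(y):=2^{-d}\prod_{j=1}^d(1+\delta\theta_jy_j).$$

**Lemma 5.3.** Suppose that $\delta>0$ and $\varepsilon:=\sqrt d\,\delta^2\le1/4$. For every probability $Q$ on $\Sigma$ there are $\psi:\Sigma^2\to[-1,1]$ and $\bar\theta\in[-1,1]^d$ such that, with $|\cdot|$ the Euclidean norm,
$$Q^{\otimes2}[\psi]\le0,\qquad Q_\theta^{\otimes2}[\psi]\ge\frac{\varepsilon}{32d}\,|\theta-\bar\theta|^2\quad\text{for all }\theta\in\Sigma.\tag{14}$$

*Proof.* For $S\subset\{1,\dots,d\}$ write $y_S:=\prod_{j\in S}y_j$. Let
$$G(y,y'):=\operatorname{Im}\prod_{j=1}^d\Big(1+\frac{\mathrm i\,y_jy'_j}{\sqrt d}\Big)=\sum_{|S|\text{ odd}}(-1)^{(|S|-1)/2}d^{-|S|/2}\,y_Sy'_S .$$
Then $|G|\le(1+1/d)^{d/2}<2$. For signed measures on $\Sigma$ put $\langle\mu,\mu'\rangle:=(\mu\otimes\mu')[G]$, so that $|\langle\mu,\mu'\rangle|\le2\|\mu\|_1\|\mu'\|_1$.

Let $\bar Q=\sum_{\theta'}\omega(\theta')Q_{\theta'}$ be a point of the convex hull of the $Q_\theta$ nearest to $Q$ in $\ell_1$. Put $\Delta:=\|\bar Q-Q\|_1\le2$ and $\bar\theta:=\sum_{\theta'}\omega(\theta')\theta'$. By the minimax theorem, there is $v:\Sigma\to[-1,1]$ with $Q'[v]-Q[v]\ge\Delta$ for all $Q'$ in the hull. Equality must hold at $\bar Q$. Thus
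$$Q[v]-\bar Q[v]=-\Delta,\qquad Q_\theta[v]-\bar Q[v]\ge0 .$$
With $\mathbf 1_y$ the unit mass at $y$, define
$$16\,\psi(y,y'):=\langle\mathbf 1_y-\bar Q,\mathbf 1_{y'}-\bar Q\rangle+4\big(v(y)-\bar Q[v]\big).$$
Each term on the right is at most $8$ in absolute value, so $|\psi|\le1$. Moreover, $16\,Q^{\otimes2}[\psi]\le2\Delta^2-4\Delta\le0$.

For the second inequality, put $e_S:=|\theta_S-\sum_{\theta'}\omega(\theta')\theta'_S|$. Since $Q_\theta[y_S]=\delta^{|S|}\theta_S$,
$$16\,Q_\theta^{\otimes2}[\psi]\ge\langle Q_\theta-\bar Q,Q_\theta-\bar Q\rangle=\sum_{|S|\text{ odd}}(-1)^{(|S|-1)/2}\Big(\frac\varepsilon d\Big)^{|S|}e_S^2 .$$
The terms with $|S|=1$ sum to $(\varepsilon/d)|\theta-\bar\theta|^2$. For general $S$, a union bound gives
$$e_S=2\omega\{\theta':\theta'_S\ne\theta_S\}\le\sum_{j\in S}e_{\{j\}} .$$
By the Cauchy–Schwarz inequality, $\sum_{|S|=l}e_S^2\le l\binom{d-1}{l-1}|\theta-\bar\theta|^2$. The terms with $|S|\ge3$ therefore have total absolute value at most
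$$\frac\varepsilon d\,|\theta-\bar\theta|^2\sum_{l\ge3}\frac{l\,\varepsilon^{l-1}}{(l-1)!}\le\frac{\varepsilon}{8d}\,|\theta-\bar\theta|^2 .$$
This proves (14). $\square$

**Parameters.** Put $r:=\min\{1,H^2\kappa/N\}$ and $N':=H^2\kappa/r\ge N$. Let $\tau:=1$ if $p=2$, and $\tau:=\sqrt r$ if $p<2$. Define
$$u:=\frac\tau H,\quad d:=\lceil\kappa N'\rceil,\quad\delta^2:=\frac1{6uN'},\quad B:=\tau^{-2/p},\quad L:=\lceil H\rceil .$$
As $\kappa N'\ge1$, we have $\kappa N'\le d\le2\kappa N'$. Hence
$$\frac{\sqrt r}{6\tau}\le\varepsilon=\sqrt d\,\delta^2\le\frac{\sqrt{2r}}{6\tau}<\frac14,\qquad\delta<\frac12 .\tag{15}$$

**The densities.** Choose disjoint intervals $I_y\subset[0,1]$, $y\in\Sigma$, each of length $u2^{-d}$. We say that a disturbance in $I_y$ *shows the signal* $y$. Other disturbances show no signal. Let $\rho_\theta$ equal $2^dQ_\theta(y)$ on $I_y$, one on the rest of $[0,1]$, and zero elsewhere. Put $\mathcal P:=\{\rho_\theta:\theta\in\Sigma\}$.

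Bounding the relative entropy of each coordinate by its $\chi^2$ divergence, we get
$$D(\rho_\theta\|\lambda)\le ud\delta^2=d/(6N')\le\kappa .$$

Let $C$ be the event that at least two of the first $L$ disturbances show a signal. On $C$, let $y,y'$ be the first two signals. Under every $\rho_\theta$ the event $C$ has the same probability $\chi$, and
$$\binom L2u^2(1-u)^{L-2}\le\chi\le\binom L2u^2 .$$
Since $H\ge2$, we have $H^2/4\le\binom L2\le H^2$ and $(1-u)^{L-2}\ge(1-1/H)^{H-1}\ge1/e$. Thus
$$\tau^2/11\le\chi\le\tau^2 .\tag{16}$$

**The model.** Put $\zeta_0:=\min\{\chi\varepsilon/512,\ \zeta/(HB)\}$. As $\psi$ ranges over the functions given by Lemma 5.3, the open sets $\{Q:Q^{\otimes2}[\psi]<\zeta_0\}$ cover the simplex of probabilities on $\Sigma$. Let $\Psi$ index a finite subcover, and let $\bar\theta(\psi)$ be the vector attached to $\psi\in\Psi$.

At the initial state $x$ the controller either abstains or selects a wager $\psi\in\Psi$. At every other state only one action is available. Before stage $L$ the cost is zero, and the state records the stage, the initial action and the signals seen. At stage $L$ the state becomes the number $z\in[0,1]$ given by
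$$z=\begin{cases}\tfrac14\mathbf 1_C+\zeta_0&\text{after abstaining},\\[2pt] \tfrac14\big(1+\psi(y,y')\big)\mathbf 1_C&\text{after the wager }\psi .\end{cases}$$

From then on the motion is deterministic. At a state $z\ge1-\alpha$, the cost is $B$ and the next state is $(z-1+\alpha)/\alpha$. At a state $z<1-\alpha$, the cost is $0$ and the next state is $z/\alpha$. The state stays in $[0,1]$ because $\alpha\ge1/2$, and the total discounted cost from $z$ is $HBz$.

The cost takes only the values $0$ and $B$, and $B=1$ when $p=2$. Hence, for every density $q$ and level $M$,
$$V^M_q(\pi,x)=\alpha^LH\,(B\wedge M)\;q^{\otimes L}[z].\tag{17}$$
Assumption 3.1 holds because the action set is finite. Let $f_0$ be the policy that abstains.

**Proof of a) and b).** The entropy bound was shown above. For every initial action, $\rho_\theta^{\otimes L}[z]\le\chi$. So the left-hand side in Assumption 3.2 is at most $B^p\chi\le1$, by (16). This proves a).

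Under $\rho_\theta$, relation (17) with $M\ge B$, together with (14), gives
$$V(\psi,x)-V(f_0,x)\ge\alpha^LHB\Big(\frac{\chi\varepsilon}{128\,d}\,|\theta-\bar\theta(\psi)|^2-\zeta_0\Big).\tag{18}$$
The right-hand side is at least $-\zeta$, which proves b).

**Proof of c).** Let $q$ be any density. If $C$ is null under $q$, every wager is strictly better than abstaining, by (17). Otherwise, given $C$, the signals $y,y'$ are independent with a common law $Q$. Some $\psi\in\Psi$ has $Q^{\otimes2}[\psi]<\zeta_0$, and this wager is strictly better than abstaining. Therefore every plug-in procedure selects a wager $\hat\psi$, and $\hat\theta:=\bar\theta(\hat\psi)$ is a function of its data.

We now use Assouad's argument (see [16, Chapter 2]). If $\theta$ and $\theta'$ differ only in coordinate $j$, then
$$D(\rho_\theta\|\rho_{\theta'})=u\delta\log\frac{1+\delta}{1-\delta}\le3u\delta^2\le\frac1{2N}.$$
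By Pinsker's inequality, the two laws of the data are at total variation distance at most $1/2$. Since $(1-\hat\theta_j)^2+(1+\hat\theta_j)^2\ge2$, the average of $E(\theta_j-\hat\theta_j)^2$ over this pair is at least $1/2$. Summing over $j$, the average of $E|\theta-\hat\theta|^2$ over $\Sigma$ is at least $d/2$.

Now average (18) over $\theta$. By (15), (16) and $\alpha^L\ge\alpha^{H+1}\ge1/8$, the average excess cost is at least
$$\alpha^LHB\,\frac{\chi\varepsilon}{512}\ \ge\ \frac{H\,\tau^{1-2/p}\sqrt r}{8\cdot11\cdot6\cdot512}\ \ge\ 10^{-6}Hr^{1-1/p}.$$
This completes the proof. $\square$

## 6. EXAMPLE

We take a $k$-product version of the storage system of [11]:
$$x_{t+1}=(x_t+a_t-\xi_t)^+,\qquad x_0=0,$$
with the positive part taken by coordinates. Here $X=[0,\infty)^k$ and $A(x)=[0,\bar a]^k$. The cost is measurable, continuous in $a$, and satisfies
$$c(x,a)^2\le\frac{\bar c}{k}\sum_{i=1}^ke^{\gamma x^i}$$
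for some $\bar c,\gamma>0$. It need not be convex, separable or continuous in $x$.

The demands are nonnegative and may be dependent across products. For known constants $\beta_0<1$, $\mu$ and $K$, we assume only that
$$E\,e^{\gamma(\bar a-\xi_0^i)}\le\beta_0,\qquad E\,\xi_0^i\le\mu\quad(i=1,\dots,k),\qquad\rho\le K^k .$$

Assumption 3.1(a) is clear. For (b), observe that
$$\int v\big((x+a-s)^+\big)q(s)\,ds=\int v\big((x-s)^+\big)q(s+a)\,ds,$$
and that translation is continuous in $L_1$.

Under any policy, the numbers $m_t:=E\,e^{\gamma x_t^i}$ satisfy $m_0=1$ and $m_{t+1}\le1+\beta_0m_t$. So Assumption 3.2 holds with $p=2$ and $\sigma^2=\bar c/(1-\beta_0)$, for every discount factor. With $\lambda(s)=\mu^{-k}\exp(-\sum_is^i/\mu)$ on $[0,\infty)^k$, we have $D(\rho\|\lambda)\le k\log(eK\mu)$. We take $\kappa:=k\max\{1,\log(eK\mu)\}$.

As competitors take the capped order-up-to rules (see [5])
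$$f_z(x)^i=\min\{\bar a,(z^i-x^i)^+\},$$
with $z$ in any grid of $G^k$ points. Add one arbitrary procedure $\pi$ based on $n$ observations, for instance one of those in [6, 8, 11]. Theorem 4.2 gives an estimator, based on $n+m$ observations, whose plug-in policy satisfies
$$E\,V(\hat f,0)\le\min\Big\{E\,V(\pi,0),\ \min_zV(f_z,0)\Big\}+18\,\sigma H\sqrt{\frac{H^2\kappa+H\log(G^k+1)}{m}} .$$

For a given accuracy, the number $m$ of additional observations grows only linearly with the number of products. If one of the rules $f_z$ is nearly optimal, then so is $\hat f$ in expectation, although no rate of convergence for estimating $\rho$ has been assumed.

## REFERENCES

[1] A. Agarwal, S. Kakade, and L. F. Yang: Model-based reinforcement learning with a generative model is minimax optimal. In: Proc. Conference on Learning Theory, 2020.

[2] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz: Improved second-order bounds for prediction with expert advice. Mach. Learn. *66* (2007), 321–352.

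[3] C. Dann, Y. Mansour, and M. Mohri: Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.

[4] C. Dwork and P. Tankala: Supersimulators. arXiv:2509.17994, 2025.

[5] A. Federgruen and P. Zipkin: An inventory model with limited production capacity and uncertain demands II. The discounted-cost criterion. Math. Oper. Res. *11* (1986), 208–215.

[6] E. I. Gordienko and J. A. Minjárez-Sosa: Adaptive control for discrete-time Markov processes with unbounded costs: discounted criterion. Kybernetika *34* (1998), 217–234.

[7] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola: A kernel two-sample test. J. Mach. Learn. Res. *13* (2012), 723–773.

[8] O. Hernández-Lerma: Adaptive Markov Control Processes. Springer–Verlag, New York 1989.

[9] O. Hernández-Lerma and J. B. Lasserre: Further Topics on Discrete-Time Markov Control Processes. Springer–Verlag, New York 1999.

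[10] P. Mandl: Estimation and control in Markov chains. Adv. in Appl. Probab. *6* (1974), 40–60.

[11] J. A. Minjárez-Sosa: Approximation and estimation in Markov control processes under a discounted criterion. Kybernetika *40* (2004), 681–690.

[12] M. Schäl: Estimation and control in discounted stochastic dynamic programming. Stochastics *20* (1987), 51–71.

[13] S. Ross and J. A. Bagnell: Agnostic system identification for model-based reinforcement learning. In: Proc. International Conference on Machine Learning, 2012. arXiv:1203.1007.

[14] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan: Learnability, stability and uniform convergence. J. Mach. Learn. Res. *11* (2010), 2635–2670.

[15] L. Trevisan, M. Tulsiani, and S. Vadhan: Regularity, boosting, and efficiently simulating every high-entropy distribution. In: Proc. IEEE Conference on Computational Complexity, 2009.

[16] A. B. Tsybakov: Introduction to Nonparametric Estimation. Springer, New York 2009.

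[17] A. Vemula, Y. Song, A. Singh, J. A. Bagnell, and S. Choudhury: The virtues of laziness in model-based RL: a unified objective and algorithms. In: Proc. International Conference on Machine Learning, 2023. arXiv:2303.00694.

[18] V. Vovk, A. Takemura, and G. Shafer: Defensive forecasting. In: Proc. Workshop on Artificial Intelligence and Statistics, 2005.

[19] A. Wagenmaker, M. Simchowitz, and K. Jamieson: Task-optimal exploration in linear dynamical systems. In: Proc. International Conference on Machine Learning, 2021.

[20] A. Wald: Statistical Decision Functions. Wiley, New York 1950.

[21] J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright: Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.
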